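\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title{A Sharp Bound for Skewness of Partial Sums of Positively Filtered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the sample mean of a linear process with nonnegative coefficients can be more skewed than the sample mean of its innovations. For time series the answer is no, at every sample size and with no assumption on the memory. The third order is critical: the excess kurtosis can exceed its i.i.d.\ value, by the factor $49/48$ and no more, and we find the best constant for every order. For random fields the answer depends on the shape of the sampling window. On large convex windows in the plane, independence is the most skewed case if and only if the window is centrally symmetric. The proof rests on an inequality for the intersections of three translates of a symmetric convex set. Central symmetry is necessary in every dimension, but it is not sufficient in dimension six or more.
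\end{abstract}

\section{Introduction}

The skewness of the mean of $n$ i.i.d.\ observations equals the marginal skewness divided by $\sqrt n$. Nasari and Ould-Haye (2020) showed that this rate persists for short and long memory linear processes, with a limiting constant $k(d)$ determined by the innovations and the memory parameter $d$. They remarked that $|k(d)|$ is largest at $d=0$, and cautioned that the speed of convergence to $k(d)$ is unknown. Their remark suggests an extremal question which involves neither a limit nor a memory parameter: \emph{among all nonnegative filters of a given noise, does the trivial filter give the most skewed sample mean?}

For a single observation the answer is yes, by the familiar fact that linear filtering shrinks standardized cumulants (see Granger (1976) for this theme). For larger samples, the results we know of concern orders of magnitude. Wu, Ma, Sang and Fan (2020) obtain a Berry--Esseen bound of order $n^{-1/2}$ for summable or regularly varying coefficients, Jirak (2020) treats general weakly dependent sequences, and Giraudo (2017) gives rates for random fields under summability conditions. In these works the constants depend on the process.

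In this paper we answer the question for time series, for boxes in every dimension, and for large convex windows in the plane. Section 2 deals with time series and gives the best constant for cumulants of every order (Theorem \ref{T1}). Section 3 deals with random fields (Theorem \ref{T2}) and states the geometric inequality behind the planar case (Theorem \ref{T3}). Section 4 contains some exact numerical values, and Section 5 the proofs.

\section{Skewness of partial sums of nonnegative linear processes}

Let
\begin{equation}\label{lin}
X_t=\sum_{i}a_i\varepsilon_{t-i},\qquad a_i\ge0,\qquad 0<\sum_i a_i^2<\infty,
\end{equation}
where $t,i\in\mathbb Z$ and the $\varepsilon_i$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and finite third moment $\eta$. This class includes AR(1) with positive parameter, FARIMA$(0,d,0)$ with $0\le d<1/2$, and their seasonal versions. Write
$$
S_n=X_1+\cdots+X_n=\sum_j b_j\varepsilon_j,\qquad b_j=\sum_{t=1}^n a_{t-j},\qquad
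L_p=\frac{\sum_j b_j^p}{\big(\sum_j b_j^2\big)^{p/2}}.
$$
If $p\ge3$ is an integer and $\mathbb E|\varepsilon_0|^p<\infty$, the standardized $p$th cumulant of $S_n$ is $L_p$ times that of $\varepsilon_0$. In particular, the skewness of $S_n$ is $\beta_n=L_3\,\eta/\sigma^3$. For i.i.d.\ data, $L_p=n^{1-p/2}$.

\begin{thm}\label{T1}
Let $X_t$ satisfy (\ref{lin}) and let $n\ge1$.

(i) If $2<p\le3$, then $L_p\le n^{1-p/2}$. Equality holds if and only if exactly one $a_i$ is nonzero.

(ii) If $p>3$, then $L_p\le C_p\,n^{1-p/2}$, where
$$
C_p=\frac{2(c_p-1)}{p-2}\,s_p^{-p/2}>1,\qquad c_p=2-2^{2-p},\qquad s_p=\frac{p(c_p-1)}{(p-2)c_p}.
$$
The constant is best possible: $n^{p/2-1}L_p\to C_p$ for $X_t=\varepsilon_t+\varepsilon_{t-m}$ as $m/n\to2(1-s_p)$.
\end{thm}

\begin{corollary}\label{C1}
For every process (\ref{lin}) and every $n\ge1$,
$$
|\beta_n|\le\frac{|\eta|}{\sigma^3\sqrt n},\qquad
\sup_x\left|\mathbb P\left(\frac{S_n}{\sqrt{\mathrm{Var}(S_n)}}\le x\right)-\Phi(x)\right|\le0.56\,\frac{\mathbb E|\varepsilon_0|^3}{\sigma^3\sqrt n}.
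$$
If $\varepsilon_0$ has finite excess kurtosis $\kappa$, then the excess kurtosis of $S_n$ is at most $\frac{49}{48}|\kappa|/n$ in absolute value. This is attained for $n=7$ and $X_t=\varepsilon_t+\varepsilon_{t-2}$.
\end{corollary}

The second bound uses the theorem of Shevtsova (2010): for a sum of independent centered variables with total variance one, the Kolmogorov distance to $\Phi$ is at most $0.56$ times the sum of the third absolute moments. One applies it to the finite sections of $\sum_jb_j\varepsilon_j$ and passes to the limit.

\begin{Rem}
Letting $n\to\infty$ for FARIMA$(0,d,0)$ proves the inequality $|k(d)|\le|k(0)|$ observed by Nasari and Ould-Haye (2020). Corollary \ref{C1} shows that the comparison with i.i.d.\ data holds before the limit is taken.
\end{Rem}

\begin{Rem}
The sign condition cannot be dropped. If $B$ is the backshift operator and $X_t=(1-B)(1-B^n)\varepsilon_t$, then $S_n=\varepsilon_n-2\varepsilon_0+\varepsilon_{-n}$ and $|\beta_n|=|\eta|/(\sqrt6\,\sigma^3)$.

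It also matters that the sampling times are consecutive. Suppose we sum over a set $W$ of $n$ times whose nonzero differences are all distinct, and take $a=\mathbf 1_W$. Then
$$
L_3=\frac{n^3+n^2-n}{(2n^2-n)^{3/2}}\to2^{-3/2}.
$$
This leads us to ask which sampling windows behave like intervals.
\end{Rem}

\section{Skewness of partial sums of nonnegative linear fields}

Now let $t,i\in\mathbb Z^D$ in (\ref{lin}). For a finite nonempty window $W\subset\mathbb Z^D$, define $L_3(W)$ as before with $b_j=\sum_{t\in W}a_{t-j}$, and put
$$
\Lambda(W)=\sup_{a}\sqrt{\#W}\,L_3(W)\ \ge1 .
$$
This is the largest factor by which a nonnegative filter can multiply the skewness of the sample mean over $W$. A convex body is a compact convex set with nonempty interior. It is centrally symmetric if it is a translate of its reflection in the origin. We write $|\cdot|$ for volume.

\begin{thm}\label{T2}
(i) If $W$ is a product of intervals of integers, then $\Lambda(W)=1$.

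Let $K\subset\mathbb R^D$ be a convex body with the origin in its interior, and let $W_n=nK\cap\mathbb Z^D$.

(ii) The limit $\lambda(K)=\lim_n\Lambda(W_n)$ exists and is finite, and $\Lambda(W_n)\le\lambda(K)+O(1/n)$.

(iii) If $D=2$, then $\lambda(K)=1$ if and only if $K$ is centrally symmetric.

(iv) In every dimension, $\lambda(K)=1$ implies that $K$ is centrally symmetric. Moreover, $\lambda(K)=1$ for every Cartesian product of centrally symmetric convex bodies of dimension at most two.

(v) For every $D\ge6$ there is a centrally symmetric $K$ with $\lambda(K)>1$.
\end{thm}

\begin{corollary}
The two displayed bounds of Corollary \ref{C1} hold for sums of a field (\ref{lin}) over any box $W$, with $\#W$ in place of $n$. If $K$ is a centrally symmetric planar convex body, or the product of such a body with a time interval, they hold over $W_n$ up to a factor $1+O(1/n)$ which does not depend on the coefficients.
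\end{corollary}

The planar case comes from the following inequality.

\begin{thm}\label{T3}
Let $K_1,K_2,K_3$ be translates of a centrally symmetric convex body $K\subset\mathbb R^2$. Then
\begin{equation}\label{three}
|K|\,|K_1\cap K_2\cap K_3|^2\le|K_1\cap K_2|\,|K_2\cap K_3|\,|K_3\cap K_1| .
\end{equation}
\end{thm}

\begin{Rem}
When the three centers are collinear, (\ref{three}) follows from the log-concavity of the covariogram $x\mapsto|K\cap(K+x)|$, a classical consequence of the Brunn--Minkowski inequality. For circular discs, Fewell (2006) gives a closed formula for the area of the triple intersection. We are not aware of an earlier appearance of (\ref{three}) for noncollinear centers. By Lemma \ref{LW} below and Theorem \ref{T2}(iv), it characterizes central symmetry among planar convex bodies.
\end{Rem}

\begin{Rem}
We do not know whether central symmetry implies $\lambda(K)=1$ when $D=3,4,5$.
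\end{Rem}

\section{Numerical illustrations}

The values below come from exact formulas. Table 1 gives the constants of Theorem \ref{T1} and the extremal lags. Table 2 gives the skewness and excess kurtosis of $S_7$ for a two-term moving average, relative to their i.i.d.\ values.

\begin{table}[!htb]
\begin{minipage}{.48\linewidth}
\centering
\caption{Best constants}
\begin{tabular}{ccc}
\hline
$p$ & $C_p$ & $m/n$\\
\hline
4 & 1.0208 & $2/7$\\
5 & 1.0934 & $4/9$\\
6 & 1.2260 & $17/31$\\
\hline
\end{tabular}
\end{minipage}
\begin{minipage}{.48\linewidth}
\centering
\caption{$X_t=\varepsilon_t+\varepsilon_{t-m}$, $n=7$}
\begin{tabular}{ccc}
\hline
$m$ & $\sqrt n\,L_3$ & $nL_4$\\
\hline
1 & 0.9978 & 1.0148\\
2 & 0.9901 & 1.0208\\
3 & 0.9743 & 1.0124\\
4 & 0.9466 & 0.9800\\
\hline
\end{tabular}
\end{minipage}
\end{table}

For a window with no center of symmetry, take the ten points $W=\{t\in\mathbb Z^2:t_1,t_2\ge0,\ t_1+t_2\le3\}$ and the field $X_t=\varepsilon_t+\varepsilon_{t-(1,0)}+\varepsilon_{t-(0,1)}$. Six of the $b_j$ equal $3$ and twelve equal $1$, so
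$$
\sqrt{10}\,L_3(W)=\frac{174\sqrt{10}}{66^{3/2}}\approx1.026 .
$$
Here the sample mean is more skewed than under independence.

\section{Proofs}

\subsection{Proof of Theorem \ref{T1}}

Let $p\ge3$, define $c=c_p$ and $s_p$ as in the theorem, and put $\phi(y)=cy^2-y^p$. Since $c>1$, we have $\phi\ge0$ on $[0,1]$. We first show that
\begin{equation}\label{two}
\phi(y)+\phi(z)\ge c-1\qquad\text{if }y,z\in[0,1]\text{ and }y+z\ge1 .
\end{equation}
Suppose that $y+z=1$, and write $\{y,z\}=\{(1\pm\sqrt w)/2\}$ with $0\le w\le1$. Then $y^2+z^2=(1+w)/2$, and
$$
\frac{d}{dw}(y^p+z^p)=\frac{p(p-1)}{2^{p+1}}\int_0^1\Big[(1+r\sqrt w)^{p-2}+(1-r\sqrt w)^{p-2}\Big]dr .
$$
This derivative is nondecreasing in $w$, because $x^{p-2}$ is convex. (The same convexity underlies the moment comparison of Eaton (1970) for Rademacher sums.) Hence $\phi(y)+\phi(z)$ is concave in $w$. It equals $c-1$ at $w=0$ and at $w=1$, which gives (\ref{two}) in this case.

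In general, $\phi'$ changes sign at most once, from positive to negative. Therefore $\phi(z)\ge\min\{\phi(1-y),\phi(1)\}$ for $1-y\le z\le1$. As $\phi(1)=c-1$ and $\phi(y)\ge0$, (\ref{two}) follows.

The $b_j$ are the sums of $n$ consecutive coefficients. They are square summable, so their maximum is attained. After a shift and a change of scale, we may assume that $b_0=\max_jb_j=1$. For $0\le j<n$, the quantity $b_j+b_{j-n}$ is the sum of the $a_i$ with $1-j\le i\le2n-j$, and these include $a_1,\dots,a_n$. Thus $b_j+b_{j-n}\ge1$. Applying (\ref{two}) to these $n$ disjoint pairs, and $\phi\ge0$ to the other terms, we get
\begin{equation}\label{pairs}
\sum_j\phi(b_j)\ge n(c-1).
\end{equation}
With $s=n^{-1}\sum_jb_j^2$, this reads
$$
n^{p/2-1}L_p\le H(s):=(cs-c+1)s^{-p/2}.
$$
Differentiation shows that $H$ has its unique maximum on $(0,\infty)$ at $s_p$.

For $p=3$ we have $s_3=1$ and $H(1)=1$, which is the claimed bound. Suppose equality holds. Then $s=1$ and (\ref{pairs}) is an equality. Here $\phi$ is strictly increasing on $[0,1]$ and $\phi(y)+\phi(1-y)=c-1$. So each pair sums to one and all other $b_j$ vanish. Consequently $\sum b_j=n=\sum b_j^2$, and exactly $n$ of the $b_j$ are nonzero. Two nonzero coefficients would produce at least $n+1$ nonzero $b_j$, so there is only one. For $2<p<3$, the bound and its equality case follow from H\"older's inequality $L_p\le L_3^{p-2}$.

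For $p>3$ we have $H(s_p)=C_p$. The inequalities $s_p>1/2$ and $s_p<1$ are equivalent to $2^p>p+2$ and $p-3>1-2^{3-p}$ respectively, and both hold. In particular $C_p>H(1)=1$. Finally, take $a_0=a_m=1/2$ with $1\le m\le n$. Then $n-m$ of the $b_j$ equal $1$ and $2m$ of them equal $1/2$, so that $n^{p/2-1}L_p=H(1-m/(2n))$. This proves sharpness. \qed

\subsection{Proof of Theorem \ref{T2}}

We use Theorem \ref{T3}, which is proved independently in the next subsection.

Let $E$ be a convex body in $\mathbb R^D$, or a finite subset of $\mathbb Z^D$. In the second case, volumes and integrals refer to counting measure. For a compactly supported probability measure $\mu$ on the same space, put
$$
f=\mu*\mathbf 1_E,\qquad R(E,\mu)=|E|^{1/2}\frac{\int f^3}{(\int f^2)^{3/2}} .
$$
By Fubini's theorem,
\begin{equation}\label{fub}
\int f^k=\int\Big|\bigcap_{l=1}^k(E+x_l)\Big|\,d\mu(x_1)\cdots d\mu(x_k).
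\end{equation}
By monotone convergence and scaling, the supremum defining $\Lambda(W)$ may be restricted to finitely supported $a$ with sum one. For such $a$ we have $b=\mu*\mathbf 1_W$ with $\mu=\sum a_i\delta_{-i}$. Hence $\Lambda(W)=\sup_\mu R(W,\mu)$.

\begin{lemma}\label{LW}
If all triples of translates of $E$ satisfy (\ref{three}), then $R(E,\mu)\le1$ for all $\mu$.
\end{lemma}

\begin{proof}
Let $M(x,y)=|(E+x)\cap(E+y)|^{1/2}$ and $N(x)^2=\int M(x,z)^2d\mu(z)$. By (\ref{fub}), (\ref{three}) and two applications of the Cauchy--Schwarz inequality,
\begin{align*}
|E|^{1/2}\int f^3&\le\int M(x,y)M(y,z)M(z,x)\,d\mu^{\otimes3}\le\int M(x,y)N(x)N(y)\,d\mu^{\otimes2}\\
&\le\Big(\int M^2d\mu^{\otimes2}\Big)^{3/2}=\Big(\int f^2\Big)^{3/2}.
\end{align*}
The two Cauchy--Schwarz steps are the functional form of the inequality of Loomis and Whitney (1949).
\end{proof}

\paragraph{Part (i).}
Consider three translates of an interval of size $n$, with successive gaps $s$ and $t$. If $s+t\ge n$, the left side of (\ref{three}) vanishes. Otherwise (\ref{three}) reduces to $n(n-s-t)\le(n-s)(n-t)$, which is true. This argument applies both in $\mathbb Z$ and in $\mathbb R$. Since (\ref{three}) is preserved by Cartesian products, Lemma \ref{LW} gives (i).

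\paragraph{Part (ii).}
We show that the limit is
\begin{equation}\label{lam}
\lambda(K)=\sup_\mu R(K,\mu).
\end{equation}
In this part, constants depend only on $K$, and $k\in\{2,3\}$. Choose $\rho$ with $[-1/2,1/2]^D\subset\rho K$, and let $n>\rho$. For $x_1,\dots,x_k\in\mathbb Z^D$, both $\#\bigcap_l(W_n+x_l)$ and $|\bigcap_l(nK+x_l)|$ lie between the volumes of the two sets $\bigcap_l((n\pm\rho)K+x_l)$. They therefore differ by $O(n^{D-1})$. Moreover, both vanish unless all $x_l-x_1$ belong to $n(K-K)$.

Take $a$ finitely supported with sum one, and let $\mu=\sum a_i\delta_{-i/n}$ and $f=\mu*\mathbf 1_K$. By (\ref{fub}),
$$
\Big|n^{-D}\sum_jb_j^k-\int f^k\Big|\le\frac{C\pi_k}{n},\qquad \int f^k\le|K|\pi_k,
$$
where $\pi_k=\mu^{\otimes k}\{y:\ y_l-y_1\in K-K\text{ for all }l\}$.

Tile $\mathbb R^D$ by congruent cubes, small enough that $|(K+y)\cap(K+y')|\ge|K|/2$ whenever $y$ and $y'$ lie in the same cube. If $m_r$ denotes the $\mu$-mass of the $r$th cube, then $\int f^2\ge\frac12|K|\sum_rm_r^2$. In the event defining $\pi_k$, the cubes containing $y_1,\dots,y_k$ lie within a bounded distance of each other. Since $m_{r_1}\cdots m_{r_k}\le\sum_l m_{r_l}^k$, it follows that
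$$
\pi_k\le C\sum_rm_r^k\le C\Big(\sum_rm_r^2\Big)^{k/2}\le C'\Big(\int f^2\Big)^{k/2}.
$$
This estimate holds for every $\mu$, so the supremum in (\ref{lam}) is finite. Together with $\#W_n=n^D|K|(1+O(1/n))$, it also gives
$$
\sqrt{\#W_n}\,L_3(W_n)=R(K,\mu)+O(1/n),
$$
uniformly in $a$. This proves the upper bound in (ii).

For the matching lower bound, round a given $\mu$ to the lattice $n^{-1}\mathbb Z^D$. The integrands in (\ref{fub}) are bounded and continuous, so the values of $R$ converge to $R(K,\mu)$. This proves (\ref{lam}).

\paragraph{Parts (iii) and (iv): sufficiency.}
By Theorem \ref{T3} and the proof of (i), inequality (\ref{three}) holds for products of centrally symmetric bodies of dimension at most two. Lemma \ref{LW} and (\ref{lam}) then give $\lambda(K)=1$.

\paragraph{Parts (iii) and (iv): necessity.}
The idea of probing the normal measure of a set by three nearby points appears in Rataj (2004). Let $h_F(u)=\max_{x\in F}\langle x,u\rangle$, and let $\mathcal S_K$ be the surface area measure of $K$ on the unit sphere. We use three classical facts (Schneider (2014), Section 5.1, Lemma 7.5.3 and Section 8.1):
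\begin{itemize}
\item $\int u\,d\mathcal S_K(u)=0$.
\item For continuous $\psi$, the set $\{q:\langle q,u\rangle\le h_K(u)+t\psi(u)\text{ for all unit }u\}$ has volume $|K|+t\int\psi\,d\mathcal S_K+o(t)$.
\item $\mathcal S_K$ determines $K$ up to translation.
\end{itemize}
For a finite set $F$, put $P(F)=\int h_F\,d\mathcal S_K$. The second fact gives
$$
\Big|\bigcap_{x\in F}(K-tx)\Big|=|K|-tP(F)+o(t),\qquad t\downarrow0 .
$$
By the first fact, $P(\{x\})=0$ and $P(\{x,y\})=\frac12\int|\langle x-y,u\rangle|\,d\mathcal S_K$.

Let $F$ have three points, and let $\Pi$ be the sum of $P$ over its three two-point subsets. The range of three numbers is half the sum of their mutual distances, so $P(F)+P(-F)=\Pi$. If $\mu$ is uniform on $-tF$, then (\ref{fub}) yields
$$
\int f^2=|K|-\tfrac29t\Pi+o(t),\qquad\int f^3=|K|-\tfrac29t\big(\Pi+P(F)\big)+o(t).
$$
Therefore
$$
R(K,\mu)=1+\frac{t}{9|K|}\big(P(-F)-P(F)\big)+o(t).
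$$

Suppose that $\lambda(K)=1$. Applying the last formula to $F$ and to $-F$, we get $P(F)=P(-F)$. This also holds for sets of one or two points. Thus the signed measure $\tau=\mathcal S_K-\mathcal S_{-K}$ annihilates $h_F$ whenever $\#F\le3$. Since
$$
h_{\{0,y\}}(u)+h_{\{0,z\}}(u)-h_{\{0,y,z\}}(u)=\min\big(\langle y,u\rangle_+,\langle z,u\rangle_+\big),
$$
the right side has $\tau$-integral zero. Replace $z$ by $r(z-sy)$ and let $r\to\infty$. By dominated convergence,
$$
\int\langle y,u\rangle_+\,\mathbf 1\{\langle z,u\rangle>s\langle y,u\rangle\}\,d\tau(u)=0\qquad(y,z\in\mathbb R^D,\ s\in\mathbb R).
$$
Fix $y\ne0$. The image of $\langle y,u\rangle_+\,d\tau(u)$ under the map $u\mapsto u/\langle y,u\rangle$ is a finite signed measure which vanishes on all open half-spaces. By the Cram\'er--Wold theorem it is zero. The map is injective on the hemisphere $\{\langle y,u\rangle>0\}$, so $\tau$ vanishes there. As $y$ is arbitrary, $\tau=0$, and $-K$ is a translate of $K$.

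\paragraph{Part (v).}
Let $K=\{(x,z)\in\mathbb R^2\times\mathbb R^{D-2}:\|x\|+\|z\|\le1\}$, with Euclidean norms. Let $\mu$ be uniform on the circle of radius $t$ about the origin in $\mathbb R^2\times\{0\}$. The section of $K$ at $z$ is a disc of radius $r=1-\|z\|$. If $r>t$ and $0<s<1$, the set $\{x:f(x,z)\ge s\}$ is a disc of radius $t\cos\pi s+\sqrt{r^2-t^2\sin^2\pi s}$. Its area is
$$
m(s)=\pi\Big(r^2+t^2\cos2\pi s+2t\cos(\pi s)\sqrt{r^2-t^2\sin^2\pi s}\Big).
$$
Using parity about $s=1/2$, we obtain, uniformly in $r>t$,
\begin{align*}
\int f(1-f)\,dx&=\int_0^1(1-2s)\,m(s)\,ds=\frac{8tr}{\pi}+O(t^2),\\
\int f(1-f)(1-2f)\,dx&=\int_0^1(1-6s+6s^2)\,m(s)\,ds=\frac{3t^2}{\pi}.
\end{align*}
The sections with $r\le t$ contribute $O(t^3)$ in total. The averages of $r$ and $r^2$ over the unit ball of $\mathbb R^{D-2}$ are $1/(D-1)$ and $2/(D(D-1))$. Hence
\begin{align*}
Q_1&:=\frac1{|K|}\int f(1-f)=\frac{4Dt}{\pi^2}+O(t^2),\\
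Q_2&:=\frac1{|K|}\int f(1-f)(1-2f)=\frac{3D(D-1)t^2}{2\pi^2}+O(t^3).
\end{align*}
Since $\int f=|K|$, we conclude that
$$
R(K,\mu)=\frac{1-\frac32Q_1+\frac12Q_2}{(1-Q_1)^{3/2}}
=1+\frac{3D^2t^2}{4\pi^2}\Big(\frac{D-1}{D}-\frac8{\pi^2}\Big)+O(t^3).
$$
As $5/6>8/\pi^2$, this exceeds one for small $t$ when $D\ge6$. \qed

\subsection{Proof of Theorem \ref{T3}}

We may assume that $K=-K$ and, by approximation, that $K$ is smooth and strictly convex. Write $K_i=K+x_i$. Throughout, $\{i,j,k\}=\{1,2,3\}$, and
$$
V=|K|,\qquad I=K_1\cap K_2\cap K_3,\qquad T=|I|,\qquad g_k=|K_i\cap K_j|,\qquad u_k=g_k-T\ge0 .
$$
Put
$$
\Delta=V+2T-g_1-g_2-g_3=V-T-u_1-u_2-u_3 .
$$
Expanding the products gives
\begin{equation}\label{expand}
g_1g_2g_3-VT^2=T\big(u_1u_2+u_2u_3+u_3u_1-\Delta T\big)+u_1u_2u_3 .
\end{equation}

Call the triple \emph{proper} if $T,u_1,u_2,u_3$ are all positive. Steps 1--3 treat proper triples. Their centers are not collinear, because $x_k\in[x_i,x_j]$ implies $K_i\cap K_j\subset K_k$. By affine invariance we may take
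$$
x_1=(1,0),\qquad x_2=(0,1),\qquad x_3=(0,0).
$$
We show that $\Delta\le1$ and $T\le u_1u_2+u_2u_3+u_3u_1$. By (\ref{expand}), these two bounds imply (\ref{three}).

\paragraph{Step 1: six boundary arcs.}
Let
$$
A_{ki}=(\partial K_k\cap K_i)-x_k=\{q\in\partial K:\ q+v\in K\},\qquad v=x_k-x_i .
$$
This set consists of the initial points of the chords of $K$ in direction $v$ of length at least $\|v\|$. The chord length is an even concave function of the offset. It exceeds $\|v\|$ at the center, since $T>0$, and it vanishes at both ends. So $A_{ki}$ is a closed arc, and exactly two chords have length $\|v\|$. These two chords are reflections of each other in the origin. Hence
\begin{equation}\label{ends}
\text{the two endpoints of }A_{ki}\text{ have sum }x_i-x_k .
\end{equation}
The endpoints correspond to the two points of $\partial K_k\cap\partial K_i$. By symmetry, $A_{ik}=-A_{ki}$. By strict convexity, no boundary point $q$ has both $q+v$ and $q-v$ in $K$, so $A_{ik}\cap A_{ki}=\emptyset$. Each arc therefore subtends an angle less than $\pi$ at the origin.

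The arcs $A_{ki}$ and $A_{kj}$ meet. Indeed, the convex set $K_i\cap K_j$ has points both inside and outside $K_k$, so it meets $\partial K_k$.

Neither of them contains the other. Suppose that $\partial K_k\cap K_i\subset K_j$. Then the arc $\partial K_i\cap K_j$ contains both points of $\partial K_i\cap\partial K_k$, which are the endpoints of the arc $\partial K_i\cap K_k$. Both arcs subtend less than $\pi$ at $x_i$, so $\partial K_i\cap K_k\subset K_j$. The whole boundary of $K_i\cap K_k$ then lies in $K_j$, which contradicts $u_j>0$.

Orient $\partial K$ counterclockwise, and let $\Gamma_k=A_{ki}\triangle A_{kj}$. By the last two paragraphs, $\Gamma_k$ consists of two arcs. For one ordering of $A_{ki}$ and $A_{kj}$, they run from the start of the first to the start of the second, and from the end of the first to the end of the second. By (\ref{ends}),
\begin{equation}\label{chord}
\int_{\Gamma_k}dq=\pm(x_i-x_j).
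\end{equation}

\paragraph{Step 2: $\Delta\le1$.}
Write $\wedge$ for the determinant, and let $\nu(\Gamma)=\frac12\int_\Gamma q\wedge dq$. This is a positive even measure on $\partial K$ with total mass $V$. We apply Green's formula to the three pairwise intersections and to $I$. Since $\mathbf 1_{A_{ki}}+\mathbf 1_{A_{kj}}-2\cdot\mathbf 1_{A_{ki}\cap A_{kj}}=\mathbf 1_{\Gamma_k}$, we get
\begin{equation}\label{green}
g_1+g_2+g_3-2T=\sum_k\frac12\int_{\Gamma_k}(q+x_k)\wedge dq\ \ge\ \sum_k\nu(\Gamma_k)-1 .
\end{equation}
The inequality follows from (\ref{chord}), because $|x_k\wedge(x_i-x_j)|$ equals $1,1,0$ for $k=1,2,3$.

Now list the six arcs cyclically as
$$
A_{12},\ A_{13},\ A_{23},\ A_{21},\ A_{31},\ A_{32}.
$$
By Step 1 and the relation $A_{ik}=-A_{ki}$, consecutive arcs meet, and their symmetric differences are
$$
\Gamma_1,\ -\Gamma_3,\ \Gamma_2,\ -\Gamma_1,\ \Gamma_3,\ -\Gamma_2 .
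$$
The union of the arcs is connected and symmetric, so it is all of $\partial K$. Every boundary point thus belongs to some of the six arcs. It does not belong to all of them, since $A_{12}\cap A_{21}=\emptyset$. Its membership changes at least twice around the cycle, so it lies in at least two of the six sets $\pm\Gamma_k$. Integrating with respect to $\nu$ gives $\sum_k\nu(\Gamma_k)\ge V$. By (\ref{green}), $\Delta\le1$.

\paragraph{Step 3: the widths of $I$.}
Let $q_1$, $q_2$ and $q_3=1-q_1-q_2$ be the barycentric coordinates with respect to $x_1,x_2,x_3$. Let $\omega_k$ be the length of the range of $q_k$ on $I$. We claim that
\begin{equation}\label{width}
\omega_k+1\le V-g_k .
\end{equation}
The affine maps which permute $x_1,x_2,x_3$ preserve area and permute the $q_k$, so it suffices to take $k=2$.

Let $[-h,h]$ be the range of the height $q_2$ on $K$, and let $\ell(y)$ be the length of the horizontal chord of $K$ at height $y$. Then
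$$
V-g_2=\int_{-h}^h\min(\ell(y),1)\,dy .
$$
Let $[y_0,y_1]$ be the range of $q_2$ on $I$. From $I\subset K+(0,1)$ we get $y_0\ge1-h$. From $I\subset K\cap(K+(1,0))$ we get $\ell(y_1)\ge1$. The integrand is even, concave and nonnegative, so it equals one on $[-|y_1|,|y_1|]$. Comparison with a trapezoid gives
$$
V-g_2\ge|y_1|+h\ge y_1-y_0+1,
$$
which is (\ref{width}).

Since $V-g_k=u_i+u_j+\Delta$, Step 2 and (\ref{width}) give $\omega_k\le u_i+u_j$. The symmetric set $\frac12(I-I)$ is therefore contained in the hexagon
$$
|q_1|\le\frac{u_2+u_3}2,\qquad|q_2|\le\frac{u_1+u_3}2,\qquad|q_1+q_2|\le\frac{u_1+u_2}2 .
$$
This hexagon is a rectangle with two corners removed, each a right triangle with legs $u_3$. By the Brunn--Minkowski inequality,
$$
T\le\big|\tfrac12(I-I)\big|\le(u_2+u_3)(u_1+u_3)-u_3^2=u_1u_2+u_2u_3+u_3u_1 .
$$
This proves (\ref{three}) for proper triples.

\paragraph{Step 4: the remaining triples.}
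The centers are now arbitrary. If $T=0$, there is nothing to prove. Otherwise we may assume that $u_3=0$, so that the convex body $J=K_1\cap K_2$ is contained in $K_3$. Put
$$
Z=\{z:\ J\subset K+z\},\qquad G(z)=|K_1\cap(K+z)|\,|K_2\cap(K+z)| .
$$
The set $Z$ is compact and convex, and it contains $x_3$. For $z\in Z$, inequality (\ref{three}) for the centers $x_1,x_2,z$ is equivalent to $G(z)\ge V|J|$. The function $G$ is log-concave, being a product of two translates of the covariogram. It is therefore enough to prove this bound on $\partial Z$.

At $z=x_1$ and $z=x_2$ there is equality. Let $z$ be any other point of $\partial Z$. The convex body $K_2\cap(K+z)$ contains $J$. Its center of symmetry is $(x_2+z)/2$, whereas that of $J$ is $(x_1+x_2)/2$. So the inclusion is strict, and the area of $K_2\cap(K+z)$ exceeds $|J|$. The same is true of $K_1\cap(K+z)$.

Thus $T$, $u_1$ and $u_2$ are positive for the centers $x_1,x_2,z$, and they remain positive when $z$ is slightly perturbed. Choose $z_m\to z$ with $z_m\notin Z$. Then $u_3>0$ as well, so the triple with centers $x_1,x_2,z_m$ is proper for large $m$. It satisfies (\ref{three}) by Steps 1--3, and letting $m\to\infty$ completes the proof. \qed

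\begin{thebibliography}{99}
\bibitem{E} Eaton, M. L. (1970). A note on symmetric Bernoulli random variables. Annals of Mathematical Statistics, 41, 1223--1226.
\bibitem{F} Fewell, M. P. (2006). Area of common overlap of three circles. Defence Science and Technology Organisation, Technical Note DSTO-TN-0722.
\bibitem{Gi} Giraudo, D. (2017). Convergence rates in the central limit theorem for weighted sums of Bernoulli random fields. arXiv:1703.07281.
\bibitem{Gr} Granger, C. W. J. (1976). Tendency towards normality of linear combinations of random variables. Metrika, 23, 237--248.
\bibitem{J} Jirak, M. (2020). A Berry--Esseen bound with (almost) sharp dependence conditions. arXiv:2008.07332.
\bibitem{LoW} Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. Bulletin of the American Mathematical Society, 55, 961--962.
\bibitem{NO} Nasari, M. M. and Ould-Haye, M. (2020). A consistent estimator for skewness of partial sums of dependent data. arXiv:2005.10973.
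\bibitem{R} Rataj, J. (2004). On set covariance and three-point test sets. Czechoslovak Mathematical Journal, 54, 205--214.
\bibitem{Sc} Schneider, R. (2014). Convex Bodies: The Brunn--Minkowski Theory, second edition. Cambridge University Press.
\bibitem{Sh} Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics, 82, 862--864.
\bibitem{W} Wu, S., Ma, X., Sang, H. and Fan, X. (2020). A Berry--Esseen bound of order $1/\sqrt n$ for martingales. arXiv:2002.00307.
\end{thebibliography}

\end{document}
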